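# The price of "come back later": Asymptotically optimal deferrals in many-server loss systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Erlang B system with deferrals, a customer who finds all $K$ servers busy may be given one fixed time at which to return, and is lost if the system is full again. Kagrecha and Nair proposed spacing these returns evenly. They found the blocking probability in closed form for one server and one deferral, and gave a numerical procedure for larger systems. How does their policy behave in a large system, and how much better can any policy do?

We answer these questions for Poisson arrivals and exponential service. We first give explicit bounds for even spacing with any number of servers and deferrals. We then consider the Halfin–Whitt regime, with a fixed bound on deferral times and a limit of order $\sqrt K$ on the number of deferred customers. Here the best even spacing has order $K^{-2/3}$. Its blocking probability exceeds that of a queue with an equally large waiting room by $(c+o(1))K^{-2/3}$, for an explicit $c$. The optimum over all deferral policies has the same form, with a strictly smaller explicit constant. It is approached by letting the spacing depend on the number of deferred customers.

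## I. Introduction

A charging station or a web server with no room for a queue can still tell a customer when to try again. This is a weak substitute for a place in a queue, because the return time is fixed in advance. The customer may come back to a full system, and a server may sit idle while the customer is away. How much does this commitment cost, and how should return times be chosen?

Kagrecha and Nair [1] studied this problem in an M/M/$K$/$K$ system. They introduced the policy of Deterministically Spaced Rearrival Times (DSRT), which schedules returns $x$ time units apart. Their main theorem is a closed form for its blocking probability with one server and one deferral. For larger systems, they reduce the calculation to matrix exponentials and linear equations. They leave three problems open: to find the optimal parameters and blocking probabilities of large systems, to decide whether deferrals can beat the $K^{-1/2}$ scaling of the Erlang B formula, and to find lower bounds over all policies.

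Our main result (Theorem 2) characterizes the blocking probability of large systems, both under DSRT and under the best policy. Take unit service rate, arrival rate $K+\beta\sqrt K$, a fixed bound on deferral times, and at most $\eta\sqrt K$ deferred customers, where $\beta\in\mathbb R$ and $\eta>0$. Let $P_W$ be the blocking probability of the M/M/$K$ queue with that many waiting places. Then
$$
\inf_{\text{DSRT}}P_B=P_W+\frac{c_{\rm DSRT}+o(1)}{K^{2/3}},\qquad
\inf_{\text{all policies}}P_B=P_W+\frac{c^*+o(1)}{K^{2/3}},
$$
with explicit constants $0<c^*<c_{\rm DSRT}$. We also find the asymptotically optimal spacing. For general deferral limits, a non-asymptotic bound (Theorem 1) determines exactly when the $K^{-1/2}$ scaling can be beaten (Corollary 1).

The exponent has a simple explanation. If deferred customers return at a steady rate $r$, then about $K/r$ servers are idle, and about $r^2/K$ returns fail per unit time. These costs balance at $r\approx K^{2/3}$. The main difficulty is to prove that no policy improves on this tradeoff, even though it may batch returns, reorder them and use the whole history.

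Section II describes the model and the comparison with a waiting room. Section III proves the upper bounds. Section IV proves the matching lower bounds and states the main theorem.

*Related literature:* The closest work is [1], which was motivated by the web-server implementation in [3]. We know of no later work on its open problems. It also observes that systems in which customers wait give lower bounds for deferral systems; Lemma 1 turns a comparison of this kind into an identity.

Among retrial models, Coffman, Gilbert and Kogan [4] show that even spacing is optimal for a single redialing caller in certain models, and Abramov [5] treats an orbit with one place. Janssen and van Leeuwaarden [6] study slow, uncontrolled retrials in the Halfin–Whitt regime [2]. Cuesta et al. [7] study immediate retries at other servers. In the call-back model of Armony and Maglaras [8], the operator guarantees a maximum delay, and need not fix the instant of service.

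Our lower bound is similar in spirit to the optimality of constant orders in inventory systems with long lead times [9]. Here, however, the operator may choose arbitrarily short lead times. We use several standard tools: the Poisson equation and Stein's method for birth–death chains [11], Kingman's bound [12], and the ballot theorem [13].

## II. Model and Preliminaries

There are $K$ servers, service times are exponential with rate $1$, and fresh customers arrive as a Poisson process of rate $\lambda$. Any arrival that finds an idle server is served.

A fresh arrival that finds none is an *overflow*. A policy either *rejects* an overflow or *defers* it to an irrevocable rearrival time. It may use the whole history $(\mathcal F_t)$ and independent randomization. Deferral times are at most $\hat T$, and at most $\hat D$ deferred customers may be pending at once. A rearrival that finds no idle server is *dropped*. Simultaneous rearrivals are processed one at a time, and "before" and "after" refer to this order.

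A *loss* is a rejection or a drop. The blocking probability is
$$P_B=\limsup_{t\to\infty}\frac{\mathbb E[\text{losses in }(0,t]]}{\lambda t}.$$
Let $X$ be the number of busy servers, $I=K-X$, $d$ the number of pending customers, and $N=X+d$. Customer $j$ is deferred at time $u_j$ and rearrives at time $t_j$. Note that $I(u_j)=0$. We write $\omega=K^{1/3}$ throughout.

### A. The Waiting-Room Benchmark

Let $\pi$ be the stationary law of the M/M/$K$/$(K+D)$ queue. Put
$$P_W(D)=\pi_{K+D},\qquad \Pi_n=\sum_{k\le n}\pi_k,\qquad \Delta_n=P_W(D)\,\Pi_n/\pi_n,$$
with $\Delta_{-1}=0$. Detailed balance gives
$$\lambda\Delta_n-\min(n,K)\Delta_{n-1}=\lambda P_W(D).\tag{1}$$
By induction, $\Delta_n$ increases in $n$, up to $\Delta_{K+D}=1$. The same recursion for $\Pi_n/\pi_n$ shows that $P_W(D)$ decreases in $D$.

For a policy with at most $D$ pending customers, define the *waste*
$$V(s,t]=\int_s^t\min(I,d)\,\Delta_{N-1}\,du+\sum_{\text{losses in }(s,t]}(1-\Delta_N).$$
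In the sum, $N$ is the value just after the loss. Rejections at $N=K+D$ therefore cause no waste. Let $\bar V=\limsup_t\mathbb EV(0,t]/t$.

**Lemma 1.** *Every such policy satisfies $P_B=P_W(D)+\bar V/\lambda$.*

*Proof.* Take any numbers $G_0,\dots,G_{K+D}$, with $G_{-1}=0$, and apply Dynkin's formula to $\sum_{k<N}G_k$. Count a rejection as an arrival followed by a loss. Since $X=\min(N,K)-\min(I,d)$, as $t\to\infty$,
$$\mathbb E\int_0^t\big(\lambda G_N-\min(N,K)G_{N-1}\big)ds=\mathbb E\sum_{\text{losses}}G_N-\mathbb E\int_0^t\min(I,d)G_{N-1}\,ds+O(1).\tag{2}$$
Now take $G=\Delta$ and use (1). ∎

### B. The Halfin–Whitt Regime

The regime of our main theorem is
$$K\to\infty,\qquad\frac{\lambda-K}{\sqrt K}\to\beta\in\mathbb R,\qquad\frac{\hat D}{\sqrt K}\to\eta\in(0,\infty),\qquad\hat T>0\text{ fixed}.\tag{HW}$$
In this regime we take $D=\hat D$ above, and write $P_W=P_W(\hat D)$ and $y(s)=(N(s)-K)/\sqrt K$.

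Let $\varphi$ be the probability density on $(-\infty,\eta]$ proportional to $\exp(\beta y-\tfrac12\min(y,0)^2)$, and put
$$\Delta(y)=\frac{\varphi(\eta)}{\varphi(y)}\int_{-\infty}^y\varphi(u)\,du.$$
The product formula for $\pi$ gives the standard limits (see [10]): $(n-K)/\sqrt K$ under $\pi$ converges in law to $\varphi$, and $\sqrt K\pi_n-\varphi(y)\to0$ and $\Delta_n-\Delta(y)\to0$ locally uniformly in $y=(n-K)/\sqrt K$. In particular, $\sqrt KP_W\to\varphi(\eta)$.

On $[0,\eta]$ we have $\Delta'=\varphi(\eta)-\beta\Delta>0$. For $\beta>0$, positivity follows from $\int_{-\infty}^y\varphi<\varphi(y)/\beta$. Hence, by (1), $\Delta_n-\Delta_{n-1}$ has exact order $K^{-1/2}$ for $K\le n\le K+\hat D$.

**Lemma 2.** *Assume (HW) and $\bar V=o(\sqrt K)$. For bounded, piecewise continuous $f$, the upper and lower limits in $t$ of $t^{-1}\int_0^t\mathbb Ef(y(s))\,ds$ converge to $\int f\varphi$ as $K\to\infty$.*

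*Proof.* We may assume $0\le f\le1$. Let $f_n=f((n-K)/\sqrt K)$ and $\bar f=\sum_n\pi_nf_n$. Set $G_n=\sum_{k\le n}\pi_k(\bar f-f_k)/(\lambda\pi_n)$. The integrand on the left of (2) is then $\bar f-f_N$, and
$$|G_n|\le\frac{\Pi_n(1-\Pi_n)}{\lambda\pi_n}=\frac{\Delta_n(1-\Pi_n)}{\lambda P_W}\le\frac{C\Delta_n(1-\Delta_n)}{\sqrt K}.$$
The last step uses $1-\Pi_n\le C(1-\Delta_n)$. For $n\ge K$, both sides have order $(K+\hat D-n)/\sqrt K$. For $n<K$, the right side is bounded away from zero.

So the right side of (2) is at most $C\,\mathbb EV(0,t]/\sqrt K+O(1)$ in absolute value. ∎

### C. A Reference Walk

Construct service completions by thinning a Poisson process of rate $K$. Let $S$ be this Poisson process minus the fresh arrival process. The *reference walk* $Z$ follows the steps of $S$, and also steps down at specified times, called *pushes*. Steps below $0$ are suppressed.

Suppose that $Z(\sigma)=I(\sigma)=0$ and that the pushes are some of the rearrivals. Then, for $t\ge\sigma$,
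$$I(t)\le Z(t)=\max_{\sigma\le v\le t}\big\{S(t)-S(v)-\#\text{pushes in }(v,t]\big\}.\tag{3}$$

## III. Spaced Rearrival Times

In this section we bound the waste of policies that bring customers back in their order of deferral. For such a policy, every rearrival preceding $t_j$ is already known at time $u_j$.

### A. Spaced Policies

A *spaced policy* with limit $D$ rejects an overflow only when $d=D$. Otherwise it chooses a spacing $x_j>0$ and sets
$$t_j=\max(u_j,\text{ latest scheduled rearrival})+x_j.$$
DSRT is the case $x_j=x$ and $D=\min(\hat D,\lfloor\hat T/x\rfloor)$. The intervals $J_j=(t_j-x_j,t_j)$ are disjoint, and up to endpoints they cover the times at which $d>0$.

For $(K-\lambda)x<1$, put
$$\iota(x)=1+\frac{(K+\lambda)x}{2(1+(\lambda-K)x)}.$$

**Lemma 3.** *Consider a spaced policy. Let $\hat x_j$ be the largest spacing among $j$ and the customers pending at $u_j$, and suppose $(K-\lambda)\hat x_j<1$. Conditionally on $\mathcal F_{u_j}$,*
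$$\mathbb P(j\text{ is dropped})\le\frac{\mathbb E[\text{overflows in }J_j]}{\lambda x_j},\qquad\mathbb EI(s)\le\iota(\hat x_j)\quad(s\in J_j).$$

*Proof.* On $[u_j,t_j)$, the process $X$ is an Erlang chain started at $K$, with extra arrivals at deterministic times. Let $f_k(s)=\mathbb P(X(s)=k)$ and $q_k=f_k\,k!/\lambda^k$.

Initially $q_k$ is nondecreasing in $k$. Between rearrivals this is preserved, because the chain is reversible and stochastically monotone. A rearrival replaces $q_k$ by $(k/\lambda)q_{k-1}$ and adds an extra nonnegative term at $k=K$, which also preserves it.

Hence $f_K'=\lambda f_{K-1}-Kf_K\le0$ on $J_j$. Thus $f_K(t_j-)\le x_j^{-1}\int_{J_j}f_K$, which is the first claim.

Every interval $(v,s]\subset(u_j,t_j)$ contains at least $(s-v)/\hat x_j-1$ rearrivals. By (3),
$$\mathbb EI(s)\le1+\mathbb E\sup_{t\ge0}\big(S(t)-S(0)-t/\hat x_j\big).$$
Kingman's bound [12] says that a random walk whose increments have mean $-a<0$ and variance $b$ has expected maximum at most $b/(2a)$. Applying it on finer and finer time grids proves the second claim. ∎

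### B. Multiple Servers and Multiple Deferrals under DSRT

Work along a sequence of horizons on which the loss rate tends to $\lambda P_B$ and the drop rate tends to some $f$. Deferrals occur at rate at most $1/x$, so overflows occur at rate at most $1/x+\lambda P_B-f$. Summing the first bound of Lemma 3 over $j$ gives
$$f\le\frac{1/x+\lambda P_B}{1+\lambda x}.$$
By the second bound, the waste rate is at most $\iota(x)+f$. Substituting in Lemma 1 and solving for $P_B$ proves the following.

**Theorem 1.** *For every $K$, $\lambda$ and $x$ with $(K-\lambda)x<1$, DSRT with spacing $x$ and limit $D$ satisfies*
$$P_W(D)\le P_B\le\Big(1+\frac1{\lambda x}\Big)\Big(P_W(D)+\frac{\iota(x)}\lambda\Big)+\frac1{(\lambda x)^2}.$$
*The lower bound holds for every policy with at most $D$ pending customers.*

For $K=D=1$, the exact formula of [1] is of course sharper. Theorem 1 is useful for large $K$, where it settles the second open problem of [1].

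**Corollary 1.** *Let $(\lambda-K)/\sqrt K\to\beta$, fix $\hat T$, and let $\hat D$ depend arbitrarily on $K$. Some sequence of policies has $P_B=o(K^{-1/2})$ if and only if $\beta\le0$ and $\hat D/\sqrt K\to\infty$. In that case DSRT with $x=K^{-2/3}$ does.*

*Proof.* Since $P_W(D)\le P_W(0)=O(K^{-1/2})$, this spacing gives
$$P_B\le P_W\big(\min(\hat D,\lfloor\hat TK^{2/3}\rfloor)\big)+O(K^{-2/3}).$$
Every policy has $P_B\ge P_W(\hat D)$. Now $P_W(D)$ decreases in $D$, and $\sqrt KP_W(\lceil\eta\sqrt K\rceil)\to\varphi(\eta)>0$. Finally, $\varphi(\eta)\to\max(\beta,0)$ as $\eta\to\infty$. ∎

### C. State-Dependent Spacing

The weights in the waste depend on $N$, so the spacing should too. Let $y_j$ be the number of pending customers found by $j$, divided by $\sqrt K$. Functions on $[0,\eta]$ are extended by constants where needed.

**Proposition 1.** *Assume (HW), and let $\xi:[0,\eta]\to(0,\infty)$ be Lipschitz. Consider the spaced policy with limit $\hat D$ and $x_j=(\xi(y_j)+o(1))K^{-2/3}$, uniformly in $j$. It obeys the bound $\hat T$ for large $K$, and*
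$$\limsup_{K\to\infty}K^{2/3}(P_B-P_W)\le\int_0^\eta\psi\varphi,\qquad\psi=\Delta\xi+\frac{1-\Delta}{\xi^2}.$$

*Proof.* Deferral times are bounded by some $\ell=O(K^{-1/6})$. Fix $\theta>0$, and call $j$ *steady* if $|y(s)-y_j|\le\theta$ on $[u_j,u_j+\ell]$.

We first show that, given $\mathcal F_{u_j}$, customer $j$ is steady except with probability smaller than any power of $K$. Outside an event of such probability, the following hold on this interval.

- By Poisson tail bounds, $|S-S(u_j)|\le K^{0.45}$. Then $I\le2K^{0.45}$ by (3), and at most $K^{0.45}$ potential completions are thinned out.
- There are at most $\theta\sqrt K/4$ drops. To see this, condition on the past at the start of $J_i$. The probability that $i$ is dropped is largest if the system is then full. In that case the expected number of overflows in $J_i$ is $O(\sqrt{Kx_i})$, by flow balance and (3). The first bound of Lemma 3 then makes the drop probability $O(K^{-1/6})$. There are $O(\sqrt K)$ rearrivals, so a binomial tail bound applies.

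Rejections only reflect $N$ at $K+\hat D$, which does not increase its oscillation. This proves the claim.

Each customer is pending together with $O(\sqrt K)$ others. Unsteady customers, and those pending together with them, therefore contribute $o(1)$ per unit time to the sums below. Two steady customers pending together satisfy $|y_i-y_j|\le2\theta$. Write $e$ for any error of size $O(\theta)+o(1)$.

By Lemma 3, the expected waste from idleness is at most
$$\omega\,\mathbb E\sum_jx_j\big(\Delta(y_j)\xi(y_j)+e\big).$$
The expected waste from drops is at most
$$\mathbb E\sum_j\frac{1-\Delta(y_j)+e}{\lambda x_j}\,\#\{\text{overflows in }J_j\}.$$
Rejected overflows contribute at rate $O(\lambda P_B/\omega)=O((\sqrt K+\bar V)/\omega)$ to the last sum. A deferred overflow $i$ lies in at most one $J_j$, and contributes at most
$$\frac{1-\Delta(y_i)+e}{\lambda x_i}=\omega x_i\Big(\frac{1-\Delta(y_i)}{\xi(y_i)^2}+e\Big).$$
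The intervals $J_j$ are disjoint and have lengths $x_j$. Hence
$$(1-o(1))\frac{\bar V}\omega\le\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\big[\psi(y(s))\mathbf 1\{y(s)\ge-\theta\}\big]ds+e.$$
In particular $\bar V=O(\omega)$. Apply Lemmas 1 and 2, and let $\theta\to0$. ∎

## IV. Arbitrary Deferral Policies

We now show that no policy has a better tradeoff between idleness and drops than steady rearrivals. We work on intervals of length $h=K^{-1/10}$, over which $y$ hardly changes. The lower bounds do not use the constraint $\hat T$.

Consider a sequence of systems with $|\lambda-K|=O(\sqrt K)$ and $\hat D=O(\sqrt K)$. Each starts from an arbitrary state, including an arbitrary list of pending rearrivals, and uses an arbitrary policy. Let $\tau\le h$ be a stopping time such that $I=O(\sqrt K)$ on $[0,\tau]$, with a deterministic constant. Let $R$ and $F$ count rearrivals and drops in $(0,\tau]$, and set
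$$\bar I=\frac{\mathbb E\int_0^\tau I\,dt}{\omega h},\qquad\bar F=\frac{\mathbb EF}{\omega h},\qquad\bar R=\frac{\mathbb ER}{\omega^2h}.$$

**Proposition 2.** *If $\bar I$ and $\bar F$ are bounded and $\mathbb P(\tau<h)=O(\omega h/\sqrt K)$, then $\bar R$ is bounded, and*
$$\bar I\,\bar R\ge1-o(1),\qquad\bar F\ge\bar R^2-o(1).$$

The proof occupies Sections IV-A to IV-C. We write $\kappa=1+\bar R$. Constants $C$ depend only on the bounds in the hypotheses, whereas $O$ and $o$ terms may also depend on the fixed parameters $c,\alpha,\varepsilon$ below. Time integrals are over $[0,\tau]$ unless limits are shown.

Note that $\sqrt K=o(\omega^2h)$ and $\omega h\to\infty$. Flow balance for $I$ gives $\lambda\,\mathbb E\int\mathbf 1\{I=0\}\,dt=\mathbb ER+O(\sqrt K)$, so
$$\frac\omega h\,\mathbb E\int\mathbf 1\{I=0\}\,dt=\bar R+o(\kappa).\tag{4}$$

### A. Idleness

**Lemma 4.** *For every fixed $c>0$, $\;c\bar I+\bar R/c\ge2-o(\kappa)$.*

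*Proof.* Define an auxiliary process $Q$ with $Q(0)=0$. It steps up at service completions. When positive, it steps down at fresh arrivals and at the points of an independent Poisson process of rate $c'=K-\lambda+c\omega^2$. It is reset to $0$ whenever $I=0$.

From any time at which $Q=0$, it is dominated by an initially empty M/M/1 queue with arrival rate $K$ and service rate $K+c\omega^2$. That queue has mean at most $\omega/c$. Counting upcrossings against its geometric stationary tail shows that its expected maximum on $[0,1]$ is $O(\omega\log K)$.

Since $Q(u_j)=0$ and $t_j$ is known at $u_j$,
$$\mathbb E[Q(t_j-)\mid\mathcal F_{u_j}]\le\omega/c.$$
The same bound holds, unconditionally, for customers pending at time $0$. At most $R+\hat D$ customers are pending initially or deferred by time $\tau$. So the values of $Q$ seen by rearrivals in $(0,\tau]$ have expected sum at most $(\omega/c)(\mathbb ER+\hat D)$.

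A rearrival decreases the product $IQ$ by $Q$. Apart from rearrivals, the drift of $IQ$ is
$$\begin{cases}K+\lambda-I+(K-I-\lambda)(I+Q)-c'I,&I,Q\ge1,\\(K-I)(I+1),&I\ge1,\ Q=0,\\K,&I=0.\end{cases}$$
In each case this is at least $2K-K\mathbf 1\{I=0\}-c\omega^2I-C\sqrt K(1+I+Q)$. Also, $\mathbb E[I(\tau)Q(\tau)]=O(\sqrt K\omega\log K)=o(Kh)$. Dynkin's formula and (4) give
$$2K\,\mathbb E\tau\le c\omega^2\,\mathbb E\int I\,dt+\frac\omega c\,\mathbb ER+o(\kappa Kh).$$
Divide by $Kh$ and use $\mathbb E\tau=(1-o(1))h$. ∎

### B. Most Rearrivals Are Locally Sparse

To bound drops, we first set aside rearrivals that come in dense clusters or at very short notice. Such rearrivals fail so often that there can be few of them.

**Lemma 5.** *Fix $\alpha\in(0,1/100)$. For large $K$, there are a length $w$ with $Kw$ in a finite set independent of $K$, an integer $m\le2\alpha\sqrt{Kw}$, a partition of time into cells of length $w$ (with a random offset), and a rule that marks some customers at their deferral instants, such that:*

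1. *A marked customer is deferred before the start of the cell in which it rearrives, and does not rearrive in the first $\alpha w$ of that cell. Each cell has at most $m$ marked rearrivals.*
2. *The number $R_u$ of unmarked rearrivals in $(0,\tau]$ satisfies $\mathbb ER_u\le C\alpha\kappa\omega^2h$.*
3. *The expected number of cells in which $I=0$ at some instant before a marked rearrival of that cell is $O(\omega h)$.*

*Proof.* Call a customer *new* if it is deferred in $(0,\tau]$ and $t_j\le h$. Then
$$\mathbb E[\text{new customers dropped}]\le\mathbb EF+\hat D\,\mathbb P(\tau<h)\le C\omega h.\tag{5}$$

Take $S(0)=0$, and let $p(t)=\mathbb P(S\le0\text{ on }[0,t])$. This is also the probability that an initially empty M/M/1 queue, with arrival rate $K$ and service rate $\lambda$, is empty at time $t$. By the ballot theorem [13], that probability is $\mathbb E(1-\text{work arrived}/t)^+$, which equals $\mathbb E[S(t)^-]/(\lambda t)$.

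The central limit theorem now gives $\sqrt{Kt}\,p(t)\to\Gamma(1/2)^{-1}=0.564\ldots$ when $Kt\to\infty$ and $t\le h$. So, for a constant $u_0$ and large $K$,
$$0.5\le\sqrt{Kt}\,p(t)\le0.6\qquad(u_0/K\le t\le h).\tag{6}$$

Let $n_1=\lceil\alpha^{-5/2}\rceil$ and $n_2=\lceil n_1/\alpha\rceil$. Choose $n_2$ consecutive integers $k$ with $4^k\ge u_0$ and $\alpha2^k\ge1$. Put
$$w_k=4^k/K,\qquad m_k=\lceil\alpha2^k\rceil,\qquad\Lambda=1/(\alpha\omega).$$
Call a new customer $j$:

- *$k$-crowded* if at least $m_k$ other new customers rearrive before it, within time $w_k$;
- *heavy* if it is $k$-crowded for at least $n_1$ values of $k$;
- *young* if $I=0$ at some time in $[t_j-\Lambda,t_j)$.

*Few customers are not young.* Let $a(t)$ be the time since $I$ last vanished (or since time $0$), capped at $\Lambda$. Apart from rearrivals, $aI$ has drift at most $I+\Lambda|K-\lambda|$. Admitting a new customer who is not young reduces $aI$ by $\Lambda$, and no rearrival increases it.

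Since $aI$ starts at $0$ and is nonnegative, the expected number of such admissions by time $\tau$ is at most $\alpha\bar I\omega^2h+O(\sqrt Kh)$. Adding the drops, at most $C\alpha\omega^2h$ new customers rearriving by $\tau$ are not young, in expectation.

*Few customers are young and heavy.* For a new customer $j$, let $\sigma$ be the first time in $[\max(u_j,t_j-\Lambda),t_j)$ at which $I=0$ and the deferrals made so far already make $j$ heavy. This is a stopping time. It exists whenever $j$ is young and heavy, because deferrals occur only when $I=0$.

Condition on $\mathcal F_\sigma$, and use the pending customers as pushes in (3). Reverse the increments of $S$ from $t_j$, extending them independently beyond $\sigma$. Let $\chi_0,\chi_1,\dots$ be the times this reversed walk takes to reach the successive levels $1,2,\dots$. They are i.i.d., possibly infinite, with tail $p$.

Suppose $j$ is $k$-crowded at time $\sigma$, and consider the event
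$$w_k<\chi_0\le w_{k+1},\qquad\max(\chi_1,\dots,\chi_{m_k})>\Lambda.$$
On this event the reversed walk stays at most $0$ until $w_k$, and at most $m_k$ until $\Lambda$. The maximum in (3) is then $0$, so $j$ is dropped.

These events are disjoint for different $k$. By (6), for large $K$ each has probability
$$\big(p(w_k)-p(w_{k+1})\big)\big(1-(1-p(\Lambda))^{m_k}\big)\ge\frac{0.2}{2^k}\cdot\frac{m_kp(\Lambda)}2\ge\frac{\alpha^{3/2}}{20\omega}.$$
So $j$ is dropped with conditional probability at least $1/(20\alpha\omega)$. By (5), the expected number of young heavy customers is at most $C\alpha\omega^2h$.

*Choice of scale.* A customer who is not heavy is crowded at fewer than $n_1\le\alpha n_2$ scales. Averaging over $k$, we find a scale at which the expected number of $k$-crowded customers rearriving by $\tau$ is at most $C\alpha\kappa\omega^2h$. Take $w=w_k$ and $m=m_k$, and choose the offset of the cells uniformly and independently of the system.

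Mark a new customer if its deferral time exceeds $w$, its rearrival avoids the first $\alpha w$ of its cell, and fewer than $m$ customers have been marked for that cell. This gives claim 1. The unmarked rearrivals in $(0,\tau]$ are of four kinds.

- At most $\hat D$ were pending at time $0$.
- New customers with deferral time at most $w$ are dropped with conditional probability at least $p(w)$, by (3). This is bounded below, so by (5) they number $O(\omega h)$ in expectation.
- Those in the first $\alpha w$ of a cell number $\alpha\mathbb ER$ in expectation.
- The rest found their cell full. A completed cell with $n$ new rearrivals has at most $(n-m)^+$ of these, and at least $(n-m)^+$ customers that are $k$-crowded. The cell containing $\tau$ contributes at most $\hat D$.

This proves claim 2. For claim 3, consider the first instant in a cell at which $I=0$. If a marked rearrival is still to come in that cell, it is dropped with conditional probability at least $p(w)$. Now apply (5). ∎

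### C. Drops

Fix $\varepsilon\in(0,1/10)$. Put $\gamma=\varepsilon\omega$, and apply Lemma 5 with $\alpha=\varepsilon^2$.

Our potential function measures the time until the reference walk next overflows. Adding a rearrival can only shorten this time, and additions are the only way a policy can change the schedule.

#### 1) The potential

Start the reference walk at state $i$ at time $t$, with a deterministic finite list $\nu$ of pushes. Let $\zeta_i$ be the first time a downward step or a push finds it at $0$. Define
$$T_i(t,\nu)=\mathbb E\int_t^{\zeta_i}e^{-\gamma(s-t)}ds,\qquad T_{-1}=0,\qquad v_i=T_i-T_{i-1}.$$
Let $\mathcal A$ be the generator of the walk without pushes.

**Lemma 6.** *For large $K$, uniformly in $t$ and $\nu$, the following hold.*

1. *We have $0\le T_i\le1/\gamma$ and $0\le\omega^2v_i\le2/\sqrt\varepsilon$. Adding a push cannot increase $v_0=T_0$.*
2. *Let $\rho=1+(K-\lambda)v_0$, so that $\rho=1+o(1)$. Between pushes,*
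$$(\partial_t+\mathcal A)T_i=-1+\gamma T_i+\lambda v_0\mathbf 1\{i=0\},\qquad(\partial_t+\mathcal A)v_i=\gamma v_i-\rho\mathbf 1\{i=0\}.$$
*Across a push, $T_i(t-)=T_{i-1}(t+)$ and $v_i(t-)=v_{i-1}(t+)$, where $v_{-1}=0$.*
3. *If $\zeta'$ is the first push that finds the walk at $0$, then*
$$v_i(t,\nu)=\mathbb E\int_t^{\zeta'}e^{-\gamma(s-t)}\rho(s)\mathbf 1\{Z(s)=0\}\,ds.$$
*Moreover, $v_{i-1}\le v_i+2/\lambda$ for $i\ge1$.*

*Proof.* Couple the walks from all starting states. Just after $\zeta_{i-1}$, the walk from $i$ is at $0$. So $0\le v_i\le T_0(t,\emptyset)$, since extra pushes only make $\zeta_0$ earlier.

First-step analysis gives $T_0(t,\emptyset)=z/\gamma$, where $z$ is the positive root of $Kz^2+(\lambda-K+\gamma)z=\gamma$. Thus $z\sim\sqrt\varepsilon/\omega$, which proves claim 1.

The backward equation is $\partial_tT_i+Kv_{i+1}-\lambda v_i+1-\gamma T_i=0$ for $i\ge0$. This equation and its differences give claim 2. Dynkin's formula then gives the representation in claim 3.

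For the last inequality, couple the walks from $i-1$ and $i$. The lower one is stopped no later than the upper one. While the lower one is at $0$, they coalesce at rate $\lambda$. So its expected time at $0$ before coalescence or stopping is at most $1/\lambda$. Since $\rho\le2$, the claim follows. ∎

Let $\nu_t$ list the pending marked customers of the actual system, and set
$$Y(t)=\omega^2v_{I(t)}(t,\nu_t),\qquad U(t)=T_{I(t)}(t,\nu_t).$$
Both processes are bounded and have finite variation. By Lemma 6, their jumps at markings and rearrivals are as follows.

- A marking occurs when $I=0$, so it cannot increase $Y$. Let $H$ be the cumulative decrease of $Y$ due to markings. The corresponding decrease of $U$ is $H/\omega^2$.
- An admitted marked rearrival changes neither process.
- A dropped marked rearrival $j$ raises both from $0$. Let $Y_j$ be the value of $Y$ just after it.
- An unmarked rearrival raises $Y$ by at most $3/\omega$, and lowers $U$ by at most $2/(\sqrt\varepsilon\omega^2)$.

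The actual upward rate is $K-I$ rather than $K$. This adds at most $3I/\omega$ to the drift of $Y$, and subtracts at most $2I/(\sqrt\varepsilon\omega^2)$ from the drift of $U$. Hence, for any predictable $g$ with $0\le g\le1/\varepsilon$,
$$\begin{aligned}\mathbb E\int g\,dY\le{}&\mathbb E\Big[\gamma\int gY\,dt-(1-o(1))\,\omega^2\int g\mathbf 1\{I=0\}\,dt+\sum_jgY_j-\int g\,dH\Big]\\&+\frac{3\,\mathbb ER_u}{\varepsilon\omega}+O(h).\end{aligned}\tag{7}$$
The sum is over marked drops in $(0,\tau]$.

Taking $g=1$ shows that $\mathbb EH(\tau)=O(\kappa\omega h)$. Dynkin's formula for $U$ then gives
$$\frac\lambda{\omega^2}\,\mathbb E\int Y\mathbf 1\{I=0\}\,dt\le h+\frac1\gamma+\frac{2\,\mathbb ER_u}{\sqrt\varepsilon\,\omega^2}+O(\kappa h/\omega).$$
By Lemma 5(2) and (4), for large $K$,
$$\frac\omega h\,\mathbb E\int(\varepsilon+Y)\mathbf 1\{I=0\}\,dt\le1+C\varepsilon\kappa.\tag{8}$$

#### 2) The logarithm of the potential

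We next bound the corresponding integral of $1/(\varepsilon+Y)$ by following $\log(\varepsilon+Y)$. Since $Y$ vanishes just before a marked drop, we linearize the logarithm a little earlier.

In each cell, let $\sigma$ be the first instant at which $I\le\varepsilon\omega/4$. If $\sigma$ precedes the cell's last marked rearrival, call the period after $\sigma$, through that rearrival, *frozen*. Every marked drop lies in a frozen period. Put
$$g=\frac1{\varepsilon+Y(\sigma)}\ \text{ on frozen periods},\qquad g(t)=\frac1{\varepsilon+Y(t-)}\ \text{ elsewhere}.$$
This process is predictable, by Lemma 5(1). Concavity of the logarithm gives, on every path,
$$\int g\,dY\ge\log\frac{\varepsilon+Y(\tau)}{\varepsilon+Y(0)}\ge-O(1).\tag{9}$$

**Lemma 7.** *For large $K$, every marked drop satisfies $gY_j\le1+5\varepsilon$.*

*Proof.* Start the reference walk from $I(\sigma)$ at time $\sigma$, with pushes $\nu_\sigma$. Let $q$ be the probability that a push in this cell finds it at $0$. We claim that $q\le3\varepsilon$.

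If $\sigma$ is not the start of the cell, then $I(\sigma)=\lfloor\varepsilon\omega/4\rfloor\to\infty$. As $m$ and $Kw$ are bounded, $q=o(1)$.

Suppose instead that $\sigma$ is the start of the cell. Since $|\lambda-K|w\to0$, replacing $\lambda$ by $K$ changes $q$ by $o(1)$. The walk is then symmetric, and counting measure is invariant between pushes. A push that kills the walk at $0$ removes unit mass and again leaves counting measure. So the probabilities of being killed in the cell, summed over all starting states, total at most $m$.

There are no pushes in the first $\alpha w$ of the cell. After that time, the reflection principle and Fourier inversion bound every atom of the walk's law by
$$2\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\alpha Kw(1-\cos s)}\,ds\le\frac1{\sqrt{\alpha Kw}}.$$
Hence $q\le m/\sqrt{\alpha Kw}+o(1)\le2\varepsilon+o(1)$, proving the claim.

Let $\nu'$ be the part of $\nu_\sigma$ following $j$. Later markings only add to it, so $\omega^2v_0(t_j,\nu')\ge Y_j$. By Lemma 6(3), $v_i\ge v_0-2i/\lambda$. The walk has mean at most $I(\sigma)+Kw$ at time $t_j$. Applying the Markov property just after push $j$ in the representation of Lemma 6(3), we obtain
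$$Y(\sigma)\ge e^{-\gamma w}(1-q)Y_j-\frac{2\omega^2}\lambda\Big(\frac{\varepsilon\omega}4+Kw\Big)\ge e^{-\gamma w}(1-3\varepsilon)Y_j-\varepsilon.$$
Since $\gamma w\to0$, the lemma follows. ∎

#### 3) Proof of Proposition 2

At most $R+1$ frozen periods meet $[0,\tau]$, so their expected total length is $O(\kappa h/\omega)$. Outside them, $gY\le1$. Thus
$$\gamma\,\mathbb E\int gY\,dt\le\varepsilon\omega h+o(\kappa\omega h).$$
By Lemma 5(3), the expected frozen time with $I=0$ is $O(w\omega h)=o(h/\omega)$.

Combining these bounds with (7), (9) and Lemmas 5(2) and 7 gives, for large $K$,
$$\frac\omega h\,\mathbb E\int\frac{\mathbf 1\{I=0\}}{\varepsilon+Y}\,dt\le\bar F+C\varepsilon\kappa.\tag{10}$$
The Cauchy–Schwarz inequality, with (4), (8) and (10), yields
$$\big(\bar R+o(\kappa)\big)^2\le(\bar F+C\varepsilon\kappa)(1+C\varepsilon\kappa).$$

Here $C$ does not depend on $\varepsilon$, and $\kappa=1+\bar R$. One small value of $\varepsilon$ therefore shows that $\bar R$ is bounded. Letting $\varepsilon\to0$ after $K\to\infty$ gives $\bar F\ge\bar R^2-o(1)$.

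Finally, optimize over $c$ in Lemma 4 along subsequences on which $\bar I$ and $\bar R$ converge. This gives $\bar I\bar R\ge1-o(1)$. ∎

### D. Blocking Probability Characterization

We now combine the two sides. Put $c_0=3\cdot2^{-2/3}$, so that for $a,b>0$,
$$\min_{\xi>0}\Big(a\xi+\frac b{\xi^2}\Big)=c_0\,a^{2/3}b^{1/3},\qquad\text{attained at }\xi=(2b/a)^{1/3}.\tag{11}$$
With $\varphi$ and $\Delta$ as in Section II-B, define
$$A=\int_0^\eta\Delta\varphi,\qquad B=\int_0^\eta(1-\Delta)\varphi,\qquad c^*=c_0\int_0^\eta\Delta^{2/3}(1-\Delta)^{1/3}\varphi.$$

**Theorem 2.** *Assume (HW).*

*(a) If $K^{2/3}x\to\xi\in(0,\infty)$, then DSRT with spacing $x$ satisfies*
$$P_B=P_W+\Big(A\xi+\frac B{\xi^2}+o(1)\Big)K^{-2/3}.$$
*If $K^{2/3}x$ tends to $0$ or $\infty$, then $K^{2/3}(P_B-P_W)\to\infty$. The asymptotically optimal spacing is therefore $x\sim(2B/A)^{1/3}K^{-2/3}$, and its constant is $c_{\rm DSRT}=c_0A^{2/3}B^{1/3}$.*

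*(b) Over all deferral policies,*
$$\inf P_B=P_W+(c^*+o(1))K^{-2/3},\qquad0<c^*<c_{\rm DSRT}.$$
*The constant $c^*$ is approached, as $\delta\downarrow0$, by the policies of Proposition 1 with*
$$\xi(y)=\max\Big\{\delta,\ \Big(\frac{2(1-\Delta(y))}{\Delta(y)}\Big)^{1/3}\Big\}.$$

*Proof.* The upper bounds follow from Proposition 1 and (11). The strict inequality in (b) is Hölder's inequality, since $\Delta$ is not constant.

For the lower bounds, we may pass to a subsequence with $\bar V=O(\omega)$; otherwise Lemma 1 leaves nothing to prove. Fix a small $\theta>0$ and a large $L$.

Condition on the history at a time $s$ for which $y=y(s)\in[2\theta,\eta-2\theta]$, and restart the clock. Let $\tau$ be the smaller of $h$ and the first time at which $|y(\cdot)-y|\ge\theta$. Before $\tau$ we have $N>K$, so $I<d\le\hat D$.

On $(0,\tau]$, the waste thus charges at least $a-o(1)$ per unit of idleness and at least $b-o(1)$ per loss, where
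$$a=\Delta(y-\theta),\qquad b=1-\Delta(y+\theta).$$
Both are bounded away from $0$ for fixed $\theta$.

Let $\Gamma$ be the conditional expected waste in $(0,\tau]$, divided by $\omega h$. Suppose $\Gamma\le L$. Then $\bar I$ and $\bar F$ are bounded, and the expected number of losses is $O(\omega h)$.

Up to time $\tau$, the change in $N$ is a martingale, plus a drift of size $O(\sqrt Kh)$, minus the losses. The martingale has unit jumps at total rate $O(K)$. By Bernstein's inequality, it exceeds $\theta\sqrt K/3$ in absolute value with probability $e^{-\Omega(1/h)}$. Markov's inequality for the losses now gives $\mathbb P(\tau<h)=O(\omega h/\sqrt K)$.

So Proposition 2 applies. It shows that $\bar R$ is bounded away from $0$ and $\infty$, and that
$$\Gamma\ge\frac a{\bar R}+b\bar R^2-o(1)\ge c_0\,a^{2/3}b^{1/3}-o(1).\tag{12}$$
The error is uniform over histories and policies, because Proposition 2 holds for arbitrary sequences of them. If $L$ is large, the final bound in (12) is also true when $\Gamma>L$.

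Next, average over $s$ using
$$V(0,t+h]\ge\frac1h\int_0^tV(s,s+h]\,ds.$$
Lemma 2 gives
$$\liminf_{K\to\infty}\frac{\bar V}\omega\ge c_0\int_{2\theta}^{\eta-2\theta}\Delta(y-\theta)^{2/3}\big(1-\Delta(y+\theta)\big)^{1/3}\varphi(y)\,dy.$$
Letting $\theta\to0$ and applying Lemma 1 proves (b).

Under DSRT, $d>0$ before $\tau$, so $R=\tau/x+O(1)$. Whenever $\Gamma\le L$, it follows that
$$\bar R=\frac{1+o(1)}{K^{2/3}x}+o(1).$$
If $K^{2/3}x\to\xi\in(0,\infty)$, the first inequality in (12) gives $\Gamma\ge a\xi+b/\xi^2-o(1)$. For large $L$ this again covers $\Gamma>L$, and the same averaging gives the constant $A\xi+B/\xi^2$.

If $K^{2/3}x$ tends to $0$ or $\infty$, then $\Gamma\le L$ is impossible for large $K$. Since $L$ is arbitrary, averaging contradicts $\bar V=O(\omega)$. This proves (a). ∎

### E. Case Study

At critical load, $\beta=0$, the constants are simple. Let $z=\sqrt{\pi/2}\,\big/\big(\sqrt{\pi/2}+\eta\big)$. On $[0,\eta]$, the density $\varphi$ is constant and $\Delta$ rises linearly from $z$ to $1$. Hence $A=(1-z^2)/2$ and $B=(1-z)^2/2$. The best DSRT spacing and the optimal constant are
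$$x\sim\Big(\frac{2(1-z)}{1+z}\Big)^{1/3}K^{-2/3},\qquad c^*=c_0\int_z^1u^{2/3}(1-u)^{1/3}\,du.$$

As $\eta\to\infty$, we get $c_{\rm DSRT}\to c_0/2\approx0.945$, while $c^*\to2\pi c_0/(9\sqrt3)\approx0.762$. For large $\eta$, adapting the spacing therefore removes about 19% of the gap between DSRT and a waiting room. The better policy shortens the spacing as the number of deferred customers grows, since a customer dropped near the limit frees a place that would soon be needed.

## V. Concluding Remarks

With a deferral limit of order $\sqrt K$ in the Halfin–Whitt regime, one appointment per customer matches a waiting room to first order, and commitment costs $(c^*+o(1))K^{-2/3}$ in blocking probability.

Several questions remain. We give no rate for the $o(1)$ terms, and have not tested their size in small systems. We have not found sharp constants for deferral limits much smaller or larger than $\sqrt K$. Our lower bound applies to the exponentially spaced policy of [1], but we have not optimized that policy. Finally, the proofs use exponential service times throughout.
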